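\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathcal G_{n,m,\Delta}}
\newcommand{\hz}{\widehat z}
\newcommand{\eps}{\varepsilon}

\title{The Excess of Random Graphs with Set Degree Constraints\\
beyond the Critical Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a set $\Delta$ of degrees that contains $1$ and an integer larger than $2$.
For a uniform random graph with $n$ vertices, $m$ edges and all degrees in
$\Delta$, we find, up to a factor $1+o(1)$, the probability that the complex part
has excess $q$. The average degree may lie in any compact subinterval of
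$(\min\Delta,\sup\Delta)$, and $q$ may be bounded or grow at any speed, provided
that it stays a linear distance below its trivial upper bound. Dovgal and
Ravelomanana had treated fixed $q$ and $m$ within $O(n^{3/4})$ of the threshold.
We also locate the transition when $1\notin\Delta$, a case they left open. For
instance, if all degrees are even and $m\sim c\sqrt n$, the excess is
asymptotically Poisson with mean $c^2/6$.
\end{abstract}

\section{Introduction}

\subsection{Leaving the Critical Window}

Let $\GG$ be the set of simple graphs on $\{1,\dots,n\}$ with $m$ edges and all
degrees in a fixed set $\Delta\subseteq\mathbb Z_{\ge0}$. Choose one of them
uniformly, and let $X$ be the total excess of its complex components. Dovgal and
Ravelomanana~\cite[Theorem~1]{DR} showed that, when $1\in\Delta$, complex
components appear at a computable density $\alpha=\alpha(\Delta)$. For
$m=\alpha n(1+\mu n^{-1/3})$, $|\mu|=O(n^{1/12})$ and fixed $q$, their theorem
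describes three regimes:
\begin{itemize}
\item for $\mu\to-\infty$, the order of magnitude of $\PP(X\ge1)$;
\item for fixed $\mu$, the limit of $\PP(X=q)$;
\item for $\mu\to+\infty$, the order of magnitude of $\PP(X=q)$.
\end{itemize}
In the last regime $X$ is typically of order $\mu^3$, so fixed values of $q$
account only for the far end of the lower tail.

More is known without constraints. Britikov~\cite{Bri} and Janson, Knuth,
\L uczak and Pittel~\cite{JKLP} studied the excess of $G(n,m)$ near $m=n/2$.
Bender, Canfield and McKay~\cite{BCM} counted connected graphs of any excess, and
Pittel and Wormald~\cite{PW} obtained a local limit law for the giant component.
For a given degree sequence, Riordan~\cite{Rio} found the limit law of the
excesses in the critical window and a central limit theorem just above it, for
bounded degrees. Dhara, van der Hofstad, van Leeuwaarden and Sen~\cite{DHLS}
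treated the window under a third moment condition. At fixed supercritical
density, Barbour and R\"ollin~\cite{BR} proved a central limit theorem for the
giant, and Bhamidi, Budhiraja, Dupuis and Wu~\cite{BBDW} computed logarithmic
rates for rare component structures. These results for degree sequences do not
give equivalents of small point probabilities.

In this article we remove both restrictions, $|\mu|=O(n^{1/12})$ and $q=O(1)$,
and replace orders of magnitude by asymptotic equivalents. We need only that
$m/n$ and $q/n$ avoid certain extreme values; these are Conditions $(\mathcal C)$
and $(\mathcal D)$ below. For $q\to\infty$, a single formula
(Theorem~\ref{th:large}) holds below, inside and above the window, in the bulk of
the distribution and in both tails. Theorem~\ref{th:fixed} does the same job for
fixed $q$. It also shows that the factor $e^{-\mu^3/6}$ printed
in~\cite[Theorem~1]{DR} should read $e^{-\gamma^3\mu^3/6}$, where
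$\gamma=\gamma(\Delta)$ is a scaling constant that already occurs
in~\cite[Corollary~12]{DR}.

Dovgal and Ravelomanana also asked about sets with $1\notin\Delta$, and about
Eulerian graphs in particular. Theorem~\ref{th:noone} shows that if
$\{0,2\}\subsetneq\Delta$ and $1\notin\Delta$, the transition takes place at a
sublinear number of edges. The other sets without $1$ have no nontrivial
transition. Related models were studied by Grimmett and Janson~\cite{GJ}, who
condition $G(n,p)$ on its degrees, and by Federico~\cite{Fed}, who considers
almost $2$-regular degree sequences.

Our starting point is a decomposition along the core, as in~\cite{PW}. We sum
over cores with a device of de~Panafieu~\cite[Lemma~4]{dP}, who applied it to
unconstrained graphs of linear excess without tree components. We then read
coefficients as point probabilities of independent sums, in the manner of
Kolchin~\cite{Kol}. The main work is to control these sums, and the probability
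of being simple, uniformly as the saddle point approaches the singularity, with
any number of trees and however slowly $q$ grows.

\subsection{Preliminaries}

The \emph{excess} of a graph is its number of edges minus its number of vertices.
A component of positive excess is \emph{complex}. The \emph{core} is the largest
subgraph of minimum degree at least $2$. Removing its cycle components and
suppressing its vertices of degree $2$ gives the \emph{kernel}. A graph in $\GG$
has $X=q$ exactly when its number of tree components is
\[ k=n-m+q . \]
We write $g(n,m,q)$ for the number of these graphs, so that
$\PP(X=q)=g(n,m,q)/|\GG|$.

Let $\delta=\sup\Delta$. \textbf{Except in Section~\ref{sec:noone} and in the
Eulerian example, we assume $1\in\Delta$ and $3\le\delta\le\infty$.} (If
$\delta\le2$, then $X=0$.) Put $p=\gcd\{d-1:d\in\Delta\}$, $r=m/n$, and
\[
\omega(z)=\sum_{d\in\Delta}\frac{z^d}{d!},\qquad
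\phi_0(z)=\frac{z\omega'(z)}{\omega(z)},\qquad
\phi_1(z)=\frac{z\omega''(z)}{\omega'(z)},\qquad
\Lambda(y)=e^{-y/2-y^2/4}.
\]
The functions $\phi_0,\phi_1$ are strictly increasing for $z>0$, and
$z\phi_0'=\phi_0(1+\phi_1-\phi_0)$. The first condition is the one used
in~\cite{DR}.
\begin{description}
\item[$(\mathcal C)$] The ratio $2m/n$ stays in a compact subinterval of
$(\min\Delta,\delta)$, and $p$ divides $2m-n$.
\end{description}
Define $\zeta>0$ by $\phi_0(\zeta)=2r$, and set $\nu=\phi_1(\zeta)$ and
$s^2=\zeta\phi_0'(\zeta)=2r(1+\nu-2r)$. De~Panafieu and
Ramos~\cite[Theorem~1]{dPR} proved that under $(\mathcal C)$
\begin{equation}\label{eq:total}
|\GG|\sim(2m-1)!!\,\frac{\omega(\zeta)^n}{\zeta^{2m}}\,
\frac{p\,\Lambda(\nu)}{s\sqrt{2\pi n}} .
\end{equation}

Let $\tau_0$ be the order of the smallest allowed tree: $\tau_0=1$ if
$0\in\Delta$, and $\tau_0=2$ otherwise. A core of excess $q$ has at least
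$2q/(\delta-2)$ vertices, where $1/\infty=0$. So $g(n,m,q)=0$ unless $k\ge0$ and
$\tau_0k+2q/(\delta-2)\le n$. We ask for a margin in the second inequality.
\begin{description}
\item[$(\mathcal D)$] We have $k\ge0$ and $\tau_0k+2q/(\delta-2)\le(1-\eta)n$
for a fixed $\eta>0$.
\end{description}
Under $(\mathcal C)$, the margin is automatic if $q=o(n)$.

The constants of the transition are defined by
\[
\phi_1(\hz)=1,\qquad \alpha=\frac{\phi_0(\hz)}2,\qquad
\rho=\frac{\hz}{\omega'(\hz)},\qquad
\kappa=\hz\phi_1'(\hz)=\frac{\hz^2\omega'''(\hz)}{\omega'(\hz)},\qquad
\gamma=\frac{(\alpha\kappa/4)^{1/3}}{1-\alpha}.
\]
Since $\hz\phi_0'(\hz)=4\alpha(1-\alpha)$ is positive, $0<\alpha<1$. We always
define $\mu$ by $m=\alpha n(1+\mu n^{-1/3})$.

The function $y/\omega'(y)$ increases from $0$ to $\rho$ on $[0,\hz]$ and then
decreases to $0$. Hence for $0<z<\rho$ the equation $y=z\omega'(y)$ has exactly
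two positive roots, $t=t(z)<\hz<u=u(z)$. They are the critical points of
$\Phi_z(y)=z\omega(y)-y^2/2$. We put
\[
U(z)=\Phi_z(t),\qquad W(z)=\Phi_z(t)-\Phi_z(u)>0,\qquad D=z\frac d{dz}.
\]
The function $U$ is the exponential generating function (\textsc{egf}) of
unrooted trees with degrees in $\Delta$. Let $E_q$ and $F_q$ be the
\textsc{egf}s of the graphs of excess $q$ with degrees in $\Delta$ that have,
respectively, only complex components and no tree component. Then
\begin{equation}\label{eq:coef}
g(n,m,q)=\frac{n!}{k!}\,[z^n]\,U(z)^kF_q(z).
\end{equation}
Implied constants, and positive constants denoted by $c$, may depend on $\Delta$
and on any quantity declared fixed.

\paragraph{Structure of the Article.}
Section~\ref{sec:main} states the theorems and derives them from the lemmas of
the appendices. Section~\ref{sec:ex} gives examples. Appendix~\ref{app:saddle}
contains the generating functions and the uniform local estimate.
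Appendix~\ref{app:mom} contains two moment arguments.

\section{Phase Transition and the Law of the Excess}\label{sec:main}

Every sequence $(m,q)$ satisfying $(\mathcal C)$ and $(\mathcal D)$ has a
subsequence covered by Theorem~\ref{th:large} or by one item of
Theorem~\ref{th:fixed}.

\subsection{Complex Parts of Growing Excess}

\begin{theorem}\label{th:large}
Assume $(\mathcal C)$ and $(\mathcal D)$, and let $q\to\infty$. The equation
\begin{equation}\label{eq:saddle}
k\,D\log U(z)-q\,D\log W(z)=n
\end{equation}
has a unique solution $z\in(0,\rho)$. With $u=u(z)$ and
$\sigma^2=kD^2\log U(z)-qD^2\log W(z)$, we have
\begin{equation}\label{eq:main}
\PP(X=q)\sim\frac{n!\,(q-1)!}{k!\,|\GG|}\cdot
\frac{p\,\Lambda(\phi_1(u))}{(2\pi)^{3/2}\,\sigma\sqrt{\phi_1(u)-1}}\cdot
\frac{U(z)^k}{W(z)^q\,z^n},
\end{equation}
where $|\GG|$ is given by~\eqref{eq:total}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mom}, both $D\log U$ and $-D\log W$ are strictly increasing.
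By Lemma~\ref{lem:trees}, the second tends to infinity as $z\to\rho$. As $z\to0$
we have $t\to0$, $u\to\infty$ and $z\omega(u)/u^2=1/\phi_0(u)\to1/\delta$. Thus
\begin{equation}\label{eq:zero}
D\log U\to\tau_0,\qquad
-D\log W=\frac{z\omega(u)-z\omega(t)}{u^2/2-z\omega(u)+U}\to\frac2{\delta-2}.
\end{equation}
Since $k\le n$ and $q\le m=O(n)$, Condition $(\mathcal D)$ gives a unique
solution, and this solution exceeds a constant $z_0>0$.

Let $a=q+\frac12$, $x=u-t$ and $\eps=\sqrt{\log(\rho/z)}$. Let $Z=Z_{k,a}$ be the
random vector of Appendix~\ref{app:sym}. Lemmas~\ref{lem:exact}
and~\ref{lem:simple} give
\[
g(n,m,q)\sim\frac{n!}{k!}\,(2q-1)!!\,\frac{x\,U^k}{z^n(2W)^{a}}\,
\Lambda(\phi_1(u))\,\PP\bigl(Z=(n,2q)\bigr).
\]
By Lemma~\ref{lem:mom} and~\eqref{eq:orders},
$\EE Z=(n+O(\eps^{-2}),\,2q+1)$ and
$\det\operatorname{Cov}Z\sim q\,x^2(\phi_1(u)-1)\sigma^2/W$. Moreover
$n+2q\equiv2k\pmod p$. So Lemma~\ref{lem:llt} applies and yields
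\[
\PP\bigl(Z=(n,2q)\bigr)\sim\frac{p\sqrt W}{2\pi x\sigma\sqrt{q(\phi_1(u)-1)}} .
\]
It remains to use $(2q-1)!!\,2^{-q}(2q)^{-1/2}\sim(q-1)!/\sqrt{2\pi}$.
\end{proof}

\subsection{Complex Parts of Bounded Excess}

For fixed $q\ge0$, put
\[
e_q=\frac{(6q-1)!!}{6^{2q}(2q)!},\qquad \beta=\frac{6q+1}4,\qquad
C_q=e^{-3/4}e_q\Bigl(\frac\kappa\hz\Bigr)^{2q}(2\kappa)^{-\beta},\qquad
L=n-\frac k{1-\alpha}=\frac{m-\alpha n-q}{1-\alpha}.
\]
For $r<1$ and $0<t\le\hz$, define
\[
I(r,t)=r\log\frac{2r}{\phi_0(t)}+(1-r)\log\frac{2-2r}{2-\phi_0(t)}
-2r\log\frac\zeta t+\log\frac{\omega(\zeta)}{\omega(t)},
\qquad I(r)=I(r,\hz).
\]
We also use the positive function $A$ of~\cite{JKLP}, in the form
\[
A(y,\mu)=\frac{e^{-\mu^3/6}}{2\pi i}\int_{1-i\infty}^{1+i\infty}
(2\xi)^{-y/2}\,e^{\mu\xi+(2\xi)^{3/2}/3}\,d\xi .
\]

\begin{theorem}\label{th:fixed}
Assume $(\mathcal C)$ and fix $q\ge0$.
\begin{enumerate}
\item If $\mu\to-\infty$, then
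\[
\PP(X=q)\sim\Bigl(\frac{\zeta^2}{2m}\Bigr)^q
E_q\Bigl(\frac{\zeta}{\omega'(\zeta)}\Bigr),\qquad \PP(X\ge1)\sim\PP(X=1).
\]
If also $r\to\alpha$, then $\PP(X\ge1)\sim\frac5{24}(\gamma|\mu|)^{-3}$.
\item If $\mu\to\mu_0\in\mathbb R$, then
$\PP(X=q)\to\sqrt{2\pi}\,e_q\,A(3q+\frac12,\gamma\mu_0)$.
\item If $\mu\to+\infty$ and $m\le n+q$ (otherwise $X>q$), then
\begin{equation}\label{eq:super}
\PP(X=q)\sim\frac{n!}{k!\,|\GG|}\,\frac{U(\rho)^k}{\rho^n}\,
\frac{p\,C_q}{\Gamma(\beta)}\,L^{\beta-1}.
\end{equation}
If $n-m\to\infty$, this becomes
\[
\PP(X=q)\sim\frac{s\,C_q}{\Lambda(\nu)\Gamma(\beta)}\sqrt{\frac{\pi n}{1-r}}\,
\Bigl(\frac{U(\rho)}{n-m}\Bigr)^qL^{\beta-1}e^{-nI(r)} .
\]
If $r\to\alpha$, it becomes
$\PP(X=q)\sim\sqrt{2\pi}\,e_q2^{-\beta}\Gamma(\beta)^{-1}
(\gamma\mu)^{\beta-1}e^{-nI(r)}$, where
\begin{equation}\label{eq:rate}
nI(r)=\gamma^3\mu^3/6+O(\mu^4n^{-1/3}).
\end{equation}
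\end{enumerate}
\end{theorem}

Item~2 is the critical regime of~\cite{DR}. We include a short proof so that the
three regimes share one normalization. Lemma~\ref{lem:fixed} describes $E_q$.

\begin{proof}
\emph{The prefactor.} Let $0<t\le\hz$ and $z=t/\omega'(t)$. Then
$U=t^2(2-\phi_0(t))/(2\phi_0(t))$ and $z=t^2/(\phi_0(t)\omega(t))$. If
$n-m\to\infty$, Stirling's formula and~\eqref{eq:total} give
\begin{equation}\label{eq:pref}
\frac{n!}{k!\,|\GG|}\,\frac{U^k}{z^n}\sim\frac{s}{p\,\Lambda(\nu)}
\sqrt{\frac{\pi n}{1-r}}\,\Bigl(\frac U{n-m}\Bigr)^qe^{-nI(r,t)} .
\end{equation}
Put $h=(\sqrt\kappa/(2\alpha n))^{2/3}$. For $t=\hz$ and $r\to\alpha$ we have
$s^2\to4\alpha(1-\alpha)$ and $U(\rho)/(n-m)\sim\hz^2/(2\alpha n)$, so
\begin{equation}\label{eq:pref2}
\frac{n!}{k!\,|\GG|}\,\frac{U(\rho)^k}{\rho^n}\,p\,C_q
\sim\sqrt{2\pi}\,e_q\,2^{-\beta}h^{\beta-1}e^{-nI(r)} .
\end{equation}
Since $d\log\zeta/dr=2/s^2$, we find
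\[
I'(r)=\log\frac{r(1-\alpha)}{\alpha(1-r)}-2\log\frac\zeta\hz,\qquad
I''(r)=\frac{\nu-1}{r(1-r)(1+\nu-2r)} .
\]
Thus $I,I',I''$ vanish at $\alpha$, and
$I'''(\alpha)=\kappa/(4\alpha^2(1-\alpha)^3)=\gamma^3/\alpha^3$. This
proves~\eqref{eq:rate}, for either sign of $\mu$.

In the rest of the proof, $S_k$ is a sum of $k$ independent copies of a variable
$\tau$ with $\EE\xi^\tau=U(z\xi)/U(z)$.

\smallskip
\emph{Item 1.} Take $t=\zeta$ and $z=\zeta/\omega'(\zeta)=\rho e^{-\eps^2}$. Then
$z$ is bounded away from $0$, and $\eps\asymp\alpha-r$, so
$n\eps^3\asymp|\mu|^3\to\infty$. Let $Y$ be independent of $S_k$, with
$\EE\xi^Y=F_q(z\xi)/F_q(z)$. The coefficient in~\eqref{eq:coef} equals
$U^kF_q\,z^{-n}\,\PP(S_k+Y=n)$. By Lemmas~\ref{lem:trees} and~\ref{lem:fixed},
\[
\EE S_k=\frac k{1-r}=n+O(1),\qquad
V:=\operatorname{Var}S_k=\frac{ks^2}{2(1-r)^2(1-\nu)}\asymp\frac n\eps,\qquad
\EE Y=O(\eps^{-2})=o(\sqrt V).
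\]
Also $k\,\EE\tau^3=O(n\eps^{-3})=o(V^{3/2})$. By Lyapunov's theorem, the
characteristic function of $(S_k+Y-n)/\sqrt V$ tends to $e^{-y^2/2}$. For
$|y|\le\pi\sqrt V/p$, inequality~\eqref{eq:circleU} bounds its modulus by
$\exp(-cy^2(1+|y|)^{-1/2})$. As $S_k+Y\equiv n\pmod p$, Fourier inversion and
dominated convergence give $\PP(S_k+Y=n)\sim p/\sqrt{2\pi V}$.

Now insert~\eqref{eq:pref}, with $I(r,\zeta)=0$, $U/(n-m)=\zeta^2/(2m)$ and
$F_q=\Lambda(\nu)E_q/\sqrt{1-\nu}$. This gives the formula for $\PP(X=q)$. In
particular $\PP(X=1)\asymp|\mu|^{-3}$, while $\PP(X\ge2)=O(|\mu|^{-6})$ by
Lemma~\ref{lem:two}. If $r\to\alpha$, then
$E_1\sim\frac5{24}(\kappa/\hz)^2(1-\nu)^{-3}$ and
$1-\nu\sim\kappa|\mu|n^{-1/3}/(2-2\alpha)$, which gives the last claim.

\smallskip
\emph{Item 2.} The series $U^kF_qz^{-n}$ depends only on $z^p$. With
$z=\rho e^{-h\xi}$, Cauchy's formula reads
\[
[z^n]U^kF_q=\frac{ph}{2\pi i}\int_{1-i\pi/(ph)}^{1+i\pi/(ph)}
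U(z)^kF_q(z)z^{-n}\,d\xi .
\]
We have $Lh\to\gamma\mu_0$ and $kbh^{3/2}\to2^{3/2}/3$, with $b$ from
Lemma~\ref{lem:trees}. So the integrand, divided by
$U(\rho)^k\rho^{-n}C_qh^{-\beta}$, converges pointwise to
$\xi^{-\beta}\exp(\gamma\mu_0\xi+(2\xi)^{3/2}/3)$. At $\xi=1+iy$ this quotient is
$O(\exp(-cy^2(1+|y|)^{-1/2}))$, by~\eqref{eq:circleU} and $|F_q(z)|\le F_q(|z|)$.
Dominated convergence, \eqref{eq:pref2} and~\eqref{eq:rate} give the limit.

\smallskip
\emph{Item 3.} Take $z=\rho$, so that $\EE S_k=n-L$ and
$kL^{-3/2}=O(\mu^{-3/2})\to0$. Write $f_j=\rho^j[z^j]F_q$ and
$Y=(S_k-\EE S_k)/L$. Then $n-S_k=L(1-Y)\equiv-2q\pmod p$, and
\[
[z^n]U^kF_q=U(\rho)^k\rho^{-n}\,\EE f_{L(1-Y)} .
\]
Let $\chi(y)=e^{-y}-1+y\ge0$. The expansion of $\log U$ in
Lemma~\ref{lem:trees}, at $w=1/L$, gives
\begin{equation}\label{eq:chi}
\EE\chi(Y)=\EE e^{-Y}-1=O(kL^{-3/2})=o(1).
\end{equation}
Hence $\PP(Y>\frac12)\to0$. For each $\eta'>0$ there is $C$ with
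$|(1-y)^{\beta-1}-1|\le\eta'+C\chi(y)$ for all $y\le\frac12$.
By~\eqref{eq:fj}, the event $Y\le\frac12$ therefore contributes
$(1+o(1))\,pC_qL^{\beta-1}/\Gamma(\beta)$ to $\EE f_{L(1-Y)}$.

Next let $j>\EE S_k+L/2$ and $k\ge2$. Split $S_k$ into sums of
$\lfloor k/2\rfloor$ and $\lceil k/2\rceil$ terms. If $S_k=j$, one of the two sums
exceeds its mean by $L/4$. This has probability $O(kL^{-3/2})$,
by~\eqref{eq:chi} for that sum. The other sum takes any prescribed value with
probability $O(k^{-2/3})$, by Fourier inversion and~\eqref{eq:circleU} with
$\eps=0$. Thus
\[ \PP(S_k=j)=O(k^{1/3}L^{-3/2})=o(1/L) \]
uniformly in $j$. For $k\le1$ the same bound follows directly
from~\eqref{eq:chi}. Since $\sum_{i<L/2}f_i=O(L^\beta)$, the event $Y>\frac12$
contributes $o(L^{\beta-1})$. This proves~\eqref{eq:super}. Its two other forms
follow from~\eqref{eq:pref} and~\eqref{eq:pref2}.
\end{proof}

\subsection{The Typical Excess above the Window}

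Suppose that $r>\alpha$, and let $\bar z=\zeta/\omega'(\zeta)$. Now $\zeta$ is
the larger root $u(\bar z)$. Put
\[
\lambda=\frac{2m}{\zeta^2},\qquad \bar q=\lambda W(\bar z),\qquad
\bar k=\lambda U(\bar z),\qquad
v=\frac{2\bar k\bar q\,(\nu-1)\,\bar\sigma^2}{n^2s^2},
\]
where $\bar\sigma^2=\bar kD^2\log U(\bar z)-\bar qD^2\log W(\bar z)$.

\begin{corollary}\label{cor:llt}
Assume $(\mathcal C)$ and $\mu\to+\infty$. Then $v\asymp\bar q\asymp\mu^3$, and
for integers $q=\bar q+o(\bar q^{\,2/3})$,
\[
\PP(X=q)\sim\frac1{\sqrt{2\pi v}}\exp\Bigl(-\frac{(q-\bar q)^2}{2v}\Bigr).
\]
\end{corollary}

\begin{proof}
At $\bar z$ we have $\eps\asymp r-\alpha$. So~\eqref{eq:orders} gives
$\bar q\asymp n\eps^3\asymp\mu^3$, $\bar k\asymp n$,
$\bar\sigma^2\asymp n/\eps$ and $v\asymp\bar q$. Let $H=U-W=\Phi_z(u)$. By
Lemma~\ref{lem:trees}, at $\bar z$,
\begin{equation}\label{eq:H}
\lambda H=n-m,\qquad \lambda\,DH=n,\qquad \lambda\,D^2H=n-\frac{2m}{\nu-1}.
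\end{equation}
Hence $\bar k=n-m+\bar q$, and $\bar z$ solves~\eqref{eq:saddle} for $q=\bar q$.
Since $\bar k\asymp n$ and $\bar z$ is bounded away from $0$, monotonicity
and~\eqref{eq:zero} show that $(\mathcal D)$ holds whenever $q\sim\bar q$.

For real $q\sim\bar q$, let $k=n-m+q$, let $z$ solve~\eqref{eq:saddle}, and set
\[
f(q)=q\log\frac q{eW}-k\log\frac k{eU}-n\log z,\qquad R=D\log\frac UW .
\]
Differentiation gives
\[
\frac{d\log z}{dq}=-\frac R{\sigma^2},\qquad f'=\log\frac{qU}{kW},\qquad
f''=\frac1q-\frac1k-\frac{R^2}{\sigma^2}.
\]
Thus $f'(\bar q)=0$. At $\bar q$ we have
$\sigma^2=\lambda\bigl(D^2H-(DU)^2/U+(DW)^2/W\bigr)$. Expanding $R^2$ and
using~\eqref{eq:H}, we get
\[
-\bar\sigma^2f''(\bar q)=\frac{(DH)^2-H\,D^2H}{UW}
=\frac{n^2s^2}{2\bar k\bar q(\nu-1)},
\]
that is, $f''(\bar q)=-1/v$.

By~\eqref{eq:orders}, $R=O(\eps^{-2})$ and $\sigma^2\asymp k/\eps+q/\eps^4$.
Hence $d\log z/dq=O(\eps^2/q)$ and $dR/dq=O(\eps^{-2}/q)$. The logarithmic
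derivatives of $\sigma^2$ and of $\phi_1(u)-1$ with respect to $q$ are $O(1/q)$.
It follows that $f'''=O(q^{-2})$, $\sigma\sim\bar\sigma$ and
$\phi_1(u)-1\sim\nu-1$. Theorem~\ref{th:large}, with Stirling's and Taylor's
formulas, now gives
\[
\PP(X=q)\sim\frac{n!\,e^{f(\bar q)}}{|\GG|}\cdot
\frac{p\,\Lambda(\nu)\,e^{-(q-\bar q)^2/(2v)}}
{(2\pi)^{3/2}\,\bar\sigma\sqrt{\bar k\bar q(\nu-1)}} .
\]
Finally, $e^{f(\bar q)}=(\lambda/e)^{m-n}\bar z^{-n}$ and
$\lambda\bar z=n/\omega(\zeta)$. So
$n!\,e^{f(\bar q)}\sim\sqrt{\pi n}\,(2m-1)!!\,\omega(\zeta)^n\zeta^{-2m}$, and we
conclude with~\eqref{eq:total}.
\end{proof}

\subsection{The Transition without Vertices of Degree One}\label{sec:noone}

Let $1\notin\Delta$. The only possible trees are isolated vertices, so $2X$ is
the sum of $\deg-2$ over the other vertices. If $0\notin\Delta$, then $X=m-n$. If
$2\notin\Delta$, then $X\ge m/3$. If $\Delta=\{0,2\}$, then $X=0$. One case
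remains.

\begin{theorem}\label{th:noone}
Suppose that $1\notin\Delta$ and $\{0,2\}\subsetneq\Delta$. Let $d$ be the least
element of $\Delta$ larger than $2$. Let $m\to\infty$ with $m=o(n)$, and suppose
that
\[
\frac{(2m)^{d/2}}{d!\;n^{d/2-1}}\to\lambda\in[0,\infty].
\]
\begin{enumerate}
\item If $\lambda<\infty$, then $X$ converges in law to $(d-2)N/2$, where $N$ is
Poisson with parameter $\lambda$, conditioned on $dN$ being even. In particular
$\PP(X=0)$ tends to $e^{-\lambda}$ for even $d$ and to $1/\cosh\lambda$ for
odd~$d$.
\item If $\lambda=\infty$, then $X\to\infty$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{profile} lists the numbers $n_j$ of vertices of each degree $j\in\Delta$,
$j\ge d$. We need $\ell=\frac12\sum jn_j$ to be an integer, at most $m$. The
profile determines the excess $q=\frac12\sum(j-2)n_j$, as well as $n_2=m-\ell$
and $n_0=n-m+q$. Let $P_{\rm s}$ be the probability that the configuration model
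with these degrees is simple. The number of graphs with the given profile,
divided by $\binom nm(2m-1)!!\,2^{-m}$, is
\[
P_{\rm s}\,\frac{2^\ell m!}{(m-\ell)!}\,\frac{(n-m)!}{(n-m+q)!}
\prod_j\frac1{n_j!\,j!^{\,n_j}}\ \le\ \prod_j\frac{\lambda_j^{n_j}}{n_j!},
\qquad \lambda_j=\frac{(2m)^{j/2}}{j!\,(n-m)^{j/2-1}} .
\]
Call the left side the weight of the profile. For a fixed profile,
by~\eqref{eq:janson}, it is equivalent to $e^{-3/4}$ times the right side. Since
$m=o(n)$, we have $\lambda_d\to\lambda$ and $\sum_{j>d}\lambda_j=o(\lambda_d)$.

If $\lambda<\infty$, the profiles that use a degree larger than $d$ have total
weight at most $e^{\lambda_d}(\exp\sum_{j>d}\lambda_j-1)=o(1)$. Dominated
convergence over the other profiles proves item~1.

If $\lambda=\infty$, fix an integer $Q$. Finitely many profiles have $q\le Q$,
and each has weight $O(\lambda_d^{2Q})$. The profile whose only nonzero entry is
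$n_d=2Q+2$ has weight of order $\lambda_d^{2Q+2}$. Hence $\PP(X\le Q)\to0$.
\end{proof}

\section{Examples}\label{sec:ex}

For $\Delta=\mathbb Z_{\ge0}$ we have $\alpha=\frac12$ and $\kappa=\gamma=1$, and
item~2 of Theorem~\ref{th:fixed} is the formula of~\cite{JKLP}.

For $\Delta=\{1,3\}$, the functions in Theorem~\ref{th:large} are
\[
U=\frac{(1-2z^2)^{3/2}-1+3z^2}{3z^2},\qquad W=\frac{2(1-2z^2)^{3/2}}{3z^2},\qquad
\phi_1(u)=1+\sqrt{1-2z^2}.
\]
Here $\alpha=\frac34$, $\kappa=1$, $\gamma^3=12$, and for $\frac34\le r<1$
\[
I(r)=r\log\frac{4r}3+(1-r)\log(4-4r)-\Bigl(r-\frac12\Bigr)\log(4r-2)
-\Bigl(\frac32-r\Bigr)\log\frac{6-4r}3 .
\]
If $\mu\to+\infty$ and $\mu=O(n^{1/12})$, then $\PP(X=0)$ has order
$\mu^{-3/4}e^{-2\mu^3}$. So $\gamma$ cannot be dropped from the exponent.

For Eulerian graphs, $\Delta=2\mathbb Z_{\ge0}$, Theorem~\ref{th:noone} applies
with $d=4$. If $m\sim c\sqrt n$, then $X$ is asymptotically Poisson with mean
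$c^2/6$.

\paragraph{Conclusion.}
The two roots of $y=z\omega'(y)$ determine the law of a growing excess: the
smaller one accounts for the trees, and the gap $W$ between the two critical
values accounts for the complex part. Our results leave out densities tending to
the ends of the interval in $(\mathcal C)$, excesses within $o(n)$ of the upper
bound in $(\mathcal D)$, and sets $\Delta$ that vary with $n$.

\appendix

\section{Saddle-point Analysis}\label{app:saddle}

\subsection{Symbolic Tools}\label{app:sym}

As in~\cite{DR}, let $T_\ell$ be the \textsc{egf} of rooted trees whose degrees
all lie in $\Delta$ once the degree of the root is raised by $\ell$. Then
$T_\ell=z\omega^{(\ell)}(T_1)$. In particular $T_1=t$ and $T_2=\phi_1(t)$. All
allowed degrees are $1$ modulo $p$. So the exponents occurring in $T_\ell$, $U$
and $F_q$ are congruent to $2-\ell$, $2$ and $-2q$, respectively.

We use the following standard fact~\cite[Theorem~VI.6 and Note~VI.17]{FS}. The
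solution of $T_1=z\omega'(T_1)$ has radius of convergence $\rho$. It extends
analytically to a larger disc indented at the $p$ points $\rho e^{2\pi ij/p}$,
where it has square-root singularities. In such a domain, singular expansions
transfer to coefficients, and the $p$ contributions add
up~\cite[Theorem~VI.5]{FS}.

\begin{lemma}\label{lem:trees}
We have
\[
Dt=\frac t{1-\phi_1(t)},\qquad Du=\frac u{1-\phi_1(u)},\qquad
DU=z\omega(t)=\frac{U}{1-\phi_0(t)/2},\qquad DW=z\omega(t)-z\omega(u).
\]
Put $z=\rho e^{-w}$ and $b=\frac{4\alpha}{3(1-\alpha)}\sqrt{2/\kappa}$. Near
$w=0$, the function $t$ is a convergent series in $\sqrt w$, the function $u$ is
the same series in $-\sqrt w$, and
\begin{align*}
t&=\hz\bigl(1-\sqrt{2w/\kappa}+O(w)\bigr), &
1-T_2&=\sqrt{2\kappa w}+O(w),\\
\log\frac{U}{U(\rho)}&=-\frac w{1-\alpha}+bw^{3/2}+O(w^2), &
W&=2bU(\rho)\,w^{3/2}(1+O(w)).
\end{align*}
For large multiples $j$ of $p$, we have $\rho^j[z^j]T_2\asymp j^{-3/2}$ and
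$\rho^j[z^{j+2}]U\asymp j^{-5/2}$.
\end{lemma}

\begin{proof}
The derivatives follow from $\Phi_z'(t)=\Phi_z'(u)=0$. In particular $DU=T_0$
counts rooted trees, which confirms that $U$ counts unrooted ones. As a function
of $\log(y/\hz)$, the quantity $w=\log(\rho\,\omega'(y)/y)$ has a double zero at
$0$, with second derivative $\kappa$. Inverting it gives the two branches $t$ and
$u$, and then the expansion of $T_2$. Since $\hz\phi_0'(\hz)=4\alpha(1-\alpha)$,
\[
D\log U=\frac{1-2\alpha\sqrt{2w/\kappa}}{1-\alpha}+O(w).
\]
Integration gives the expansion of $\log U$, and $W$ is twice the odd part of $U$
in $\sqrt w$. The coefficient estimates follow by transfer.
\end{proof}

\begin{lemma}\label{lem:fixed}
Fix $q\ge0$. Then $F_q=\Lambda(T_2)(1-T_2)^{-1/2}E_q$, and $(1-T_2)^{3q}E_q$ is a
computable polynomial in $T_2,T_3,\dots$ that reduces to $e_qT_3^{2q}$ when
$T_2=1$. Consequently $w^\beta F_q(\rho e^{-w})$ is a convergent series in
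$\sqrt w$ with constant term $C_q$, and
\begin{equation}\label{eq:fj}
\rho^j[z^j]F_q\sim\frac{p\,C_q}{\Gamma(\beta)}\,j^{\beta-1}
\qquad(j\to\infty,\ j\equiv-2q\bmod p).
\end{equation}
\end{lemma}

\begin{proof}
The decomposition is that of~\cite[Lemma~2]{JKLP} and~\cite[Lemma~6]{DR}. Sets of
unicycles have \textsc{egf}
$\exp\sum_{j\ge3}T_2^j/(2j)=\Lambda(T_2)(1-T_2)^{-1/2}$. A labeled kernel with
degrees $d_1,\dots,d_j\ge3$ has $j+q\le3q$ edges, with equality exactly when it is
cubic. Its contribution to $E_q$ is its compensation factor times
\[ \frac{P(T_2)}{j!\,(1-T_2)^{j+q}}\prod_{i}T_{d_i}. \]
The polynomial $P$ makes the graph simple: it has a factor $T_2^2$ for each loop,
and a factor $T_2^{\ell-1}(\ell-(\ell-1)T_2)$ for each bundle of $\ell$ parallel
edges. So $P(1)=1$. The compensation factors of the cubic kernels add up to
$(6q-1)!!/6^{2q}$. This proves the first claim, and $T_3(\rho)=\kappa/\hz$ gives
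the constant $C_q$.

The series $T_2$ has nonnegative coefficients, which are positive at all large
multiples of $p$, and $T_2(\rho)=1$. So $T_2\ne1$ on $|z|\le\rho$, except at the
$p$ singularities. Transfer then gives~\eqref{eq:fj}.
\end{proof}

For growing $q$ we sum over cores instead of kernels. By Taylor's formula,
\begin{equation}\label{eq:K}
K(z,x):=2\sum_{j\ge2}T_j(z)\frac{x^{j-2}}{j!}
=1-\frac{2\bigl(\Phi_z(t)-\Phi_z(t+x)\bigr)}{x^2}.
\end{equation}
Given $z\in(0,\rho)$, we take $x=u-t$ and write $K=K(z,x)=1-2W/x^2\in(0,1)$. For
an integer $k\ge0$ and a real $a>0$, consider independent random variables
$\tau_1,\dots,\tau_k$, $M$, and pairs $(\ell_i,d_i)$ for $i\ge1$, with
\[
\EE\xi^{\tau_i}=\frac{U(z\xi)}{U(z)},\qquad
\EE\xi^M=\Bigl(\frac{1-K}{1-K\xi}\Bigr)^a,\qquad
\EE\,\xi_1^{\ell_i}\xi_2^{d_i-2}=\frac{K(z\xi_1,x\xi_2)}K .
\]
Here $M$ stands for the order of the core, $\mathbf d=(d_1,\dots,d_M)$ for its
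degrees, and $\ell_i$ for the order of the tree at its $i$th vertex. Define
\[
Z_{k,a}=\Bigl(\sum_{i\le k}\tau_i+\sum_{i\le M}\ell_i,\ \sum_{i\le M}(d_i-2)\Bigr).
\]
The sum of the two coordinates is congruent to $2k$ modulo $p$. The
characteristic function of $Z_{k,a}$ is
\begin{equation}\label{eq:psi}
\psi(\theta,\varphi)=\Bigl(\frac{U(ze^{i\theta})}{U(z)}\Bigr)^k
\Bigl(\frac{1-K}{1-K(ze^{i\theta},xe^{i\varphi})}\Bigr)^a .
\end{equation}
Let $P_{\rm s}(\mathbf d)$ be the probability that the configuration model with
degrees $\mathbf d$ is simple.

\begin{lemma}\label{lem:exact}
For $q\ge1$, $a=q+\frac12$ and any $z\in(0,\rho)$,
\[
g(n,m,q)=\frac{n!}{k!}\,(2q-1)!!\,\frac{x\,U^k}{z^n(2W)^a}\;
\EE\bigl[P_{\rm s}(\mathbf d);\,Z_{k,a}=(n,2q)\bigr].
\]
\end{lemma}

\begin{proof}
A graph counted by $F_q$ is a core of excess $q$ with a tree counted by $T_d$ at
each vertex of degree $d$. Counting the cores with the configuration model gives
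\[
F_q=\sum_{j\ge1}\frac{(2j+2q-1)!!}{j!}
\sum_{\substack{d_1,\dots,d_j\ge2\\ \sum(d_i-2)=2q}}
P_{\rm s}(d_1,\dots,d_j)\prod_{i=1}^j\frac{T_{d_i}}{d_i!}.
\]
As in~\cite{dP}, write $(2j+2q-1)!!/j!=(2q-1)!!\,2^j\binom{a+j-1}j$. Since
$\PP(M=j)=\binom{a+j-1}jK^j(1-K)^a$, the coefficient in~\eqref{eq:coef} is
$(2q-1)!!\,U^kz^{-n}x^{-2q}(1-K)^{-a}$ times the expectation in the statement.
Now use $1-K=2W/x^2$.
\end{proof}

\begin{lemma}\label{lem:mom}
On $(0,\rho)$ we have $D^2\log U>0$ and $D^2\log W<0$. Moreover,
\begin{align*}
\EE Z_{k,a}&=(kD\log U-aD\log W,\ 2a),\\
\det\operatorname{Cov}Z_{k,a}&=\frac{a\,x^2(\phi_1(u)-1)}W\,
\bigl(kD^2\log U-aD^2\log W\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Each $\tau_i$ is nonconstant, with mean $D\log U$ and variance $D^2\log U$.
Regard $G=-\log(\Phi_z(t)-\Phi_z(t+x))$ as a function of two independent
variables $(\log z,\log x)$, and denote its partial derivatives by subscripts.
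By~\eqref{eq:K}, $Z_{0,a}$ has mean $a(G_1,G_2+2)$ and covariance matrix
$a(G_{ij})$. This matrix is positive definite, because the terms $T_2$ and
$T_3x/3$ of $K$ show that $Z_{0,a}$ is not supported on a line.

Along the curve $x=u-t$ we have $G=-\log W$, $G_2=0$ and
$G_{22}=x^2(\phi_1(u)-1)/W$. Differentiating the first two identities along the
curve gives $G_1=-D\log W$ and $G_{11}-G_{12}^2/G_{22}=-D^2\log W$. All claims
follow.
\end{proof}

\subsection{Analytic Tools}

Fix $z_0\in(0,\rho)$ and write $z=\rho e^{-\eps^2}$. Uniformly for
$z_0\le z<\rho$, the quantities $\eps$ and $u$ are bounded, and
\begin{equation}\label{eq:orders}
\begin{gathered}
x\asymp1-K\asymp1-\phi_1(t)\asymp\phi_1(u)-1\asymp\eps,\qquad W\asymp\eps^3,\\
D^2\log U\asymp\eps^{-1},\qquad -D^2\log W\asymp\eps^{-4},\\
|D^3\log U|+\EE\tau_1^3=O(\eps^{-3}),\qquad
D^j\log W=O(\eps^{-2j})\quad(j=1,2,3).
\end{gathered}
\end{equation}
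Near $\rho$ these estimates follow from the convergent expansions of
Lemma~\ref{lem:trees}. Elsewhere they follow from continuity and
Lemma~\ref{lem:mom}.

\begin{lemma}\label{lem:circle}
For $z_0\le z<\rho$, $|\theta|\le\pi/p$ and $|\varphi|\le\pi$,
\begin{align}
|U(ze^{i\theta})|&\le U(z)\exp\bigl(-c\,\theta^2(\eps^2+|\theta|)^{-1/2}\bigr),
\label{eq:circleU}\\
K-\operatorname{Re}K(ze^{i\theta},xe^{i\varphi})
&\ge c\,\theta^2(\eps^2+|\theta|)^{-3/2}+c\,\eps\varphi^2.\label{eq:circleK}
\end{align}
By continuity, \eqref{eq:circleU} also holds at $z=\rho$.
\end{lemma}

\begin{proof}
Let $\lambda\in\{\frac12,\frac32\}$. Suppose that $a_j\ge0$, and that
$a_j\ge cj^{-1-\lambda}e^{-j\eps^2}$ for all multiples $j$ of $p$ beyond a fixed
bound. Put $J=1/(\eps^2+|\theta|)$. We claim that
\begin{equation}\label{eq:cos}
\sum_ja_j(1-\cos j\theta)\ge c\,\theta^2J^{2-\lambda}.
\end{equation}
If $J$ exceeds a large constant, keep the terms with $J/2\le j\le J$. For these,
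$e^{-j\eps^2}\ge e^{-1}$ and $1-\cos j\theta\ge j^2\theta^2/4$, which
gives~\eqref{eq:cos}. Otherwise keep two fixed consecutive multiples $j$ and
$j+p$. Writing $\|\cdot\|$ for the distance to $2\pi\mathbb Z$, we have
$p|\theta|\le\|j\theta\|+\|(j+p)\theta\|$. So these two terms contribute at least
$c\theta^2$, which suffices as $J$ is bounded.

A single edge is an allowed tree, so $\PP(\tau_2=2)\ge c$. Hence
\[
1-|\EE e^{i\theta\tau_1}|^2=\EE\bigl[1-\cos\theta(\tau_1-\tau_2)\bigr]
\ge c\sum_j\PP(\tau_1=j+2)(1-\cos j\theta).
\]
Lemma~\ref{lem:trees} and~\eqref{eq:cos} with $\lambda=\frac32$
give~\eqref{eq:circleU}.

Every monomial of $K$ contributes a nonnegative amount to the left side
of~\eqref{eq:circleK}. By~\eqref{eq:cos} with $\lambda=\frac12$, those of $T_2$
contribute at least $c\theta^2J^{3/2}$. A fixed monomial $z^jx$ of $T_3x/3$
contributes at least $c\eps\|j\theta+\varphi\|^2$. We conclude by
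$\varphi^2\le2\|j\theta+\varphi\|^2+2j^2\theta^2$ and $\eps=O(J^{3/2})$.
\end{proof}

\begin{lemma}\label{lem:llt}
Let $z_0\le z<\rho$, $k\ge0$, $a\ge8$ and $B=k\eps^3+a$. Uniformly in these
parameters,
\begin{equation}\label{eq:max}
\max_{\mathbf j}\PP(Z_{k,a}=\mathbf j)=O\bigl(\eps^2/\sqrt{aB}\bigr).
\end{equation}
Let $a\to\infty$, with $z$ and $k$ varying arbitrarily. If
$\mathbf j=(j_1,j_2)\in\mathbb Z^2$ satisfies $j_1+j_2\equiv2k\pmod p$ and
$\mathbf j-\EE Z_{k,a}=\bigl(o(\sqrt B/\eps^2),\,o(\sqrt a)\bigr)$, then
\[
\PP(Z_{k,a}=\mathbf j)\sim\frac p{2\pi\sqrt{\det\operatorname{Cov}Z_{k,a}}}
\asymp\frac{\eps^2}{\sqrt{aB}} .
\]
\end{lemma}

\begin{proof}
If $j_1+j_2\equiv2k$, the integrand below is invariant under the shift by
$(2\pi/p,2\pi/p)$. So
\[
\PP(Z_{k,a}=\mathbf j)=\frac p{4\pi^2}\int_{-\pi/p}^{\pi/p}\int_{-\pi}^{\pi}
\psi(\theta,\varphi)\,e^{-ij_1\theta-ij_2\varphi}\,d\varphi\,d\theta .
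\]
Substitute $\theta=\eps^2y_1/\sqrt B$ and $\varphi=y_2/\sqrt a$.

\emph{Domination.} Put $Y=|y_1|/\sqrt B$ and $\chi=Y^2(1+Y)^{-3/2}$.
From~\eqref{eq:psi}, Lemma~\ref{lem:circle} and $1-K\asymp\eps$, we get
\[
|\psi|\le e^{-ck\eps^3\chi}(1+c\chi+c\varphi^2)^{-a}
\le(1+c\chi)^{-B/2}(1+c\varphi^2)^{-a/2}.
\]
Since $B\ge a\ge8$, Bernoulli's inequality gives
\begin{equation}\label{eq:dom}
|\psi|\le\Bigl(1+\frac{c\,y_1^2}{8(1+|y_1|)^{3/2}}\Bigr)^{-4}
\Bigl(1+\frac{c\,y_2^2}8\Bigr)^{-4}.
\end{equation}
The right side is integrable over $\mathbb R^2$, which proves~\eqref{eq:max}.

\emph{Pointwise limit.} By~\eqref{eq:K}, $K(z,x)/z$ is an entire function of
$(T_1(z),x)$. So at the point $(ze^{\eps^2/2},ex)$ we have
$z\partial_zK=O(1/\eps)$ and $x\partial_xK=O(\eps)$. As the coefficients of $K$
are nonnegative, for complex $|\xi_1|,|\xi_2|\le\frac12$ we get
\[
K(ze^{\eps^2\xi_1},xe^{\xi_2})-K=O\bigl(\eps(|\xi_1|+|\xi_2|)\bigr).
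\]
Therefore $\log\bigl((1-K)/(1-K(ze^{\eps^2\xi_1},xe^{\xi_2}))\bigr)$ is analytic
and uniformly bounded on a fixed polydisc around $0$.

Fix $\mathbf y=(y_1,y_2)$. By Cauchy's estimates, the logarithm of the second
factor in~\eqref{eq:psi} equals its Taylor polynomial of degree two in
$\mathbf y$, up to $O(a^{-1/2})$. Its quadratic coefficients are bounded.
By~\eqref{eq:orders}, the same holds for the first factor, with quadratic
coefficient $O(k\eps^3/B)$ and error
$O(k|\theta|^3\eps^{-3})=O(B^{-1/2})$. By the hypothesis on $\mathbf j$, the
integrand is thus $\exp(-\frac12\mathbf y^{\mathsf T}\Sigma\mathbf y+o(1))$, where
$\Sigma$ is the rescaled covariance matrix. This matrix is bounded.

Along any subsequence on which $\Sigma$ converges, \eqref{eq:dom} forces the
limit to be positive definite. So $\det\Sigma\asymp1$, and dominated convergence
finishes the proof.
\end{proof}

\section{Method of Moments}\label{app:mom}

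\subsection{Simplicity of the Core}

Janson~\cite[Corollary~1.5]{Jan09} proved that if $\sum d_i\to\infty$ and
$\max d_i=o\bigl((\sum d_i)^{1/2}\bigr)$, then
\begin{equation}\label{eq:janson}
P_{\rm s}(\mathbf d)=\Lambda\Bigl(\frac{\sum d_i(d_i-1)}{\sum d_i}\Bigr)+o(1).
\end{equation}

\begin{lemma}\label{lem:simple}
Under the hypotheses of the second part of Lemma~\ref{lem:llt}, with $j_2$ even,
\[ \EE\bigl[P_{\rm s}(\mathbf d)\mid Z_{k,a}=\mathbf j\bigr]\sim\Lambda(\phi_1(u)). \]
\end{lemma}

\begin{proof}
The list $(\ell_i,d_i)_{i\le M}$ can be realized as the concatenation of two
independent lists of the same kind, each with parameter $a/2$. Let $\mathcal A$
be an event determined by one of the two halves. The other half and the $k$ trees
add up to an independent copy of $Z_{k,a/2}$. By both parts of
Lemma~\ref{lem:llt},
\begin{equation}\label{eq:half}
\PP(\mathcal A\mid Z_{k,a}=\mathbf j)\le\PP(\mathcal A)\,
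\frac{\max_{\mathbf i}\PP(Z_{k,a/2}=\mathbf i)}{\PP(Z_{k,a}=\mathbf j)}
=O(\PP(\mathcal A)).
\end{equation}

The length $M'$ of a half has mean $aK/(2-2K)$, and
$\operatorname{Var}M'/(\EE M')^2=2/(aK)$. Since $K\ge T_2(z_0)>0$, the mean tends
to infinity and the ratio tends to $0$. The probability that $d_1=j$ is
proportional to $\omega^{(j)}(t)x^j/j!$ for $j\ge2$, so each moment of $d_1$ is
uniformly bounded. By Chebyshev's inequality, for $h=1,2,3$, the sum of the
$d_i^h$ over one half is $(1+o(1))\,\EE M'\,\EE d_1^h$ in probability.
By~\eqref{eq:half}, this remains true for both halves given $Z_{k,a}=\mathbf j$.

So, in conditional probability, $\sum d_i\to\infty$ and
$\max d_i^3\le\sum d_i^3=O(\sum d_i)$. Also $\sum d_i(d_i-1)/\sum d_i$ differs by
$o(1)$ from
\[
\frac{\EE\,d_1(d_1-1)}{\EE d_1}=\frac{x^2\omega''(u)}{x(\omega'(u)-\omega'(t))}
=z\omega''(u)=\phi_1(u).
\]
We conclude by~\eqref{eq:janson}, since $P_{\rm s}\le1$ and $\phi_1(u)$ is
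bounded.
\end{proof}

\subsection{Excess at Least Two below the Window}

\begin{lemma}\label{lem:two}
Under $(\mathcal C)$, if $\mu\to-\infty$, then $\PP(X\ge2)=O(|\mu|^{-6})$.
\end{lemma}

\begin{proof}
We adapt the path count of~\cite{Jan10}. Draw independent degrees
$d_1,\dots,d_n\in\Delta$ with $\PP(d_i=d)=\zeta^d/(d!\,\omega(\zeta))$. If they sum
to $2m$, which has probability $O(n^{-1/2})$, pair the half-edges uniformly.
By~\eqref{eq:total}, we obtain a graph in $\GG$ with probability of order
$n^{-1/2}$, and given this event the graph is uniform.

Put $\nu'=\nu+n^{-2/5}$, so that $1-\nu'\asymp|\mu|n^{-1/3}$. We have
$\EE\,d_i(d_i-1)=2r\nu$, and each moment of $d_i$ is bounded. Apply Markov's
inequality to centered sums at order $30$. With probability $1-O(n^{-3})$,
\[
\sum d_i(d_i-1)\le2m\nu',\qquad \sum d_i^6=O(n),\qquad \#\{i:d_i=1\}\ge cn .
\]
As $n^{-5/2}=O(|\mu|^{-6})$, it suffices to treat the configuration model for a
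degree sequence with these three properties and sum $2m$.

Deleting an edge lowers $X$ by at most one. So a graph with $X\ge2$ contains a
subdivision of a kernel of excess exactly $2$. There are finitely many such
kernels. Each has $j\le4$ vertices, $j+2$ edges, and degrees at most $6$.
Consider the subdivisions of one of them with $\ell$ subdividing vertices.

There are $O(n^j)$ choices for the kernel vertices and their half-edges, and at
most $(\ell+1)^5$ choices for the lengths of the paths. At most $m$ vertices have
degree at least $2$. By Maclaurin's inequality, the number of ordered choices of
the subdividing vertices and their half-edges is therefore at most
\[
m(m-1)\cdots(m-\ell+1)\Bigl(\frac1m\sum d_i(d_i-1)\Bigr)^\ell
\le(\nu')^{\ell}\prod_{0\le i<\ell}(2m-2i).
\]
The required pairs are all present with probability
$\prod_{0\le i<\ell+j+2}(2m-2i-1)^{-1}$. A subdivision avoids the vertices of
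degree one, so every factor $2m-2i-1$ is at least $cn$. In particular
$\prod_{i<\ell}(2m-2i)/(2m-2i-1)=O(1)$. The expected number of subdivisions is
thus
\[
O\Bigl(n^{-2}\sum_{\ell\ge0}(\ell+1)^5(\nu')^{\ell}\Bigr)
=O\bigl(n^{-2}(1-\nu')^{-6}\bigr)=O(|\mu|^{-6}).\qedhere
\]
\end{proof}

\end{document}
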